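# THE MINIMAX ERROR OF BYZANTINE-RESILIENT FEDERATED BILEVEL OPTIMIZATION UNDER (ζ, B)-DISSIMILARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When clients hold different data, Byzantine attackers force an error in federated bilevel optimization that no amount of training removes. Li, Song and Cao (2026) analyzed this error under uniformly bounded heterogeneity. They left open the $(\zeta,B)$-dissimilarity model, in which heterogeneity may grow with the average gradient or Hessian. We determine the minimax error in this model, for every fraction of attackers and all four heterogeneity parameters, up to factors that depend only on the regularity constants. The answer shows that (i) the known lower bound is not tight, (ii) the error can grow with the inverse square of the distance to the breakdown point, and (iii) the breakdown point is $1/(2+B_f^2)$, whatever the lower-level growth constant $B_g$. The rule attaining the minimax error is not computationally efficient. We therefore also give a single-loop algorithm that tolerates arbitrary $B_g$, has no noise term in its asymptotic error, and uses $\mathcal O(\epsilon^{-1.5})$ samples when the samples are smooth.

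## 1 INTRODUCTION

Federated bilevel optimization describes hyperparameter tuning, meta-learning and other nested tasks whose data are spread over $n$ clients. If a fraction $\delta$ of the clients are Byzantine, the server must solve the problem of an unknown honest set $\mathcal H$:

$$\min_{x\in\mathbb R^{d_x}}\ \Phi_{\mathcal H}(x)=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}f_i(x,y^\star(x)),\qquad y^\star(x)=\arg\min_{y\in\mathbb R^{d_y}}\frac1{|\mathcal H|}\sum_{i\in\mathcal H}g_i(x,y).\tag{1}$$

An attacker can imitate an honest client with unusual data, so the attainable value of $\|\nabla\Phi_{\mathcal H}\|^2$ depends on heterogeneity. The $(\zeta,B)$ model bounds the variance of a derivative across honest clients by $\zeta^2$ plus $B^2$ times the squared norm of its mean. With parameters $(\zeta_f,B_f)$ and $(\zeta_g,B_g)$ at the two levels, Li et al. (2026, Theorem 1) state the lower bound

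$$\Omega\left(\frac{\delta(\zeta_f^2+\zeta_g^2)}{1-\delta(2+B_f^2)}\right)\qquad\text{for }\ \delta<\min\Big\{\frac1{2+B_f^2},\frac1{2+B_g^2}\Big\}.\tag{2}$$

Their upper bounds require $B_f=B_g=0$, and they pose the general case as an open problem. This raises two questions: *(i) What are the true error and breakdown point under $(\zeta,B)$-dissimilarity? (ii) What can a single-loop algorithm guarantee in this model?* Our contributions are the following.

- **A sharp lower bound.** Theorem 1 gives a bound that can exceed (2) by an arbitrarily large factor. It identifies how upper-level heterogeneity amplifies uncertainty about the lower-level solution.
- **A matching upper bound.** Theorem 2 attains this bound in every parameter regime, assuming that each honest hyper-objective is bounded below. In particular, $B_g$ has no effect on the breakdown point.
- **A single-loop algorithm.** Theorem 3 extends the guarantee $\mathcal O(\delta(\zeta_f^2+\zeta_g^2))$ to arbitrary $B_g$ and small $\delta B_f^2$. The price is an additive term of order at most $\delta^2$, which no bound of this form can avoid.

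### 1.1 RELATED WORK

**Single-level problems.** Karimireddy et al. (2022) proved the lower bound $\Omega(\delta\zeta^2)$, and Allouah et al. (2023a) attained it with a wide class of aggregators. Under $(\zeta,B)$-dissimilarity, Allouah et al. (2023b) obtained the threshold $1/(2+B^2)$ and the lower bound $\Omega(\delta\zeta^2/(1-\delta(2+B^2)))$. The first term of our formula is theirs, and we use the two-scenario method of these papers. Ruan et al. (2026) analyze robust SGD in the same model. Collecting whole cost functions and enumerating subsets of clients, as we do in Section 4, goes back at least to Liu et al. (2021), who assume redundancy of minimizers.

**Bilevel problems.** Dagréou et al. (2022) introduced the single-loop framework that tracks a Hessian-inverse-vector product with an auxiliary variable. Abbas et al. (2024) gave a Byzantine-resilient method with inner loops, and Maralappanavar and Bharath (2025) gave a first-order penalty method.

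The closest work is Li et al. (2026). For $B_f=B_g=0$, their momentum method has asymptotic error $\mathcal O(\delta(\zeta_f^2+\zeta_g^2))$ and uses $\mathcal O(\epsilon^{-2})$ samples. Their variance-reduced method uses $\mathcal O(\epsilon^{-1.5})$ samples, but its error bound has an extra term $\delta\sigma^2$. Our single-loop algorithm modifies their BR-FedBi.

## 2 PRELIMINARIES

### 2.1 PROBLEM STATEMENT

There are $b=\delta n$ attackers, with $1\le b<n/2$, and $h=n-b$ honest clients. Attackers see everything computed so far and send arbitrary messages. A set in a subscript denotes an average, as in $f_S=|S|^{-1}\sum_{i\in S}f_i$, and $\Phi_i(x)=f_i(x,y^\star(x))$. Matrices carry the operator norm.

An algorithm is any randomized protocol with a bounded number of oracle calls and an output $\hat x$. It may use the parameters in the assumptions below.

**Definition 1 (Minimax asymptotic error).** Let

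$$\mathcal E^\star=\sup_{\Delta>0}\ \inf_{\text{algorithms}}\ \sup\ \mathbb E\|\nabla\Phi_{\mathcal H}(\hat x)\|^2,$$

where the inner supremum is over honest sets, attacks, and problems satisfying Assumptions 1–5.

### 2.2 ASSUMPTIONS

The conditions concern honest clients only. Assumptions 1–4 are Assumptions 1–3 and 8 of Li et al. (2026).

**Assumption 1 (Lipschitz continuity).** We have $\|\nabla_yf_i\|\le C_f$. The map $\nabla f_i$ is $L_f$-Lipschitz, and $\nabla g_i,\nabla^2_{xy}g_i,\nabla^2_{yy}g_i$ are $L_g$-Lipschitz.

**Assumption 2 (Strong convexity).** Each $g_i(x,\cdot)$ is $\mu_g$-strongly convex.

**Assumption 3 (Bounded variance).** Independent samples give unbiased estimates $\nabla F_i,\nabla_yG_i,\nabla^2_{xy}G_i,\nabla^2_{yy}G_i$ of the corresponding derivatives, each with variance at most $\sigma^2$.

**Assumption 4 ($(\zeta,B)$-dissimilarity).** At every point,

$$\frac1h\sum_{i\in\mathcal H}\|\Lambda_i-\Lambda_{\mathcal H}\|^2\le\zeta^2+B^2\|\Lambda_{\mathcal H}\|^2.$$

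Here $(\zeta,B)=(\zeta_f,B_f)$ for $\Lambda_i\in\{\nabla\Phi_i,\nabla f_i\}$, and $(\zeta,B)=(\zeta_g,B_g)$ for $\Lambda_i\in\{\nabla_yg_i,\nabla^2_{xy}g_i,\nabla^2_{yy}g_i\}$.

**Assumption 5 (Finite initial scale).** The quantities $\|\nabla f_i(0,0)\|$, $\|\nabla g_i(0,0)\|$ and $\Phi_i(0)-\inf\Phi_i$ are at most $\Delta$.

Assumption 5 is our addition. Since $\Delta$ is arbitrary, it only asks that each $\Phi_i$ be bounded below, which holds for nonnegative losses.

We fix positive constants $C_f,L_f,\mu_g$ and $L_g>\mu_g$. Unless stated otherwise, the symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide factors that depend only on these four constants. We write

$$p=\frac bh,\qquad \kappa=\frac{\delta}{1-2\delta},\qquad \theta=1-\kappa B_f^2,\qquad r=\sqrt\kappa\,\zeta_g,\qquad \omega^2=\kappa(\zeta_g^2+B_g^2).$$

Then $\delta\le p\le2\delta$ and $\kappa=p/(1-p)$. The margin $\theta$ is positive exactly when $\delta<1/(2+B_f^2)$.

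## 3 LOWER BOUND FOR THE MINIMAX ERROR

For $\theta>0$ define

$$\boxed{\ \mathcal E=\frac{\kappa\zeta_f^2}{\theta}+\min\{r^2,r\}+\min\Big\{\frac{\kappa(\zeta_g^2+B_g^2)}{\theta^2},\ \frac{\delta r}{\theta},\ \frac1\theta\Big\}\ }\tag{3}$$

and call the three summands $\mathcal E_1,\mathcal E_2,\mathcal E_3$.

**Theorem 1.** *Let $\delta<1/(2+B_f^2)$ and $d_y\ge3$. There are two problems with exact oracles, satisfying Assumptions 1–5 for some $\Delta$, and an attack on each, such that every algorithm has $\mathbb E\|\nabla\Phi_{\mathcal H}(\hat x)\|^2\gtrsim\mathcal E$ on one of them.*

The proof is in Appendix A.

**Remark 1.** The expression in (2) equals $(\kappa\zeta_f^2+r^2)/\theta$, and $\mathcal E$ is at least this large whenever $r\le\delta$. The gain is unbounded in two ways, both visible with $\zeta_f=0$.

- If $r\le\delta\theta$, then $\mathcal E\ge r^2/\theta^2$. This improves (2) by the factor $1/\theta$, even when $B_g=0$.
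- If $B_g\ge1$ and $\zeta_g^2\le\delta$, then $\mathcal E\ge\delta^{3/2}\zeta_g/\theta$. This is linear in $\zeta_g$, whereas (2) is quadratic.

## 4 ATTAINING THE LOWER BOUND

### 4.1 DESCRIPTION OF THE FARTHEST-PAIR RULE

Suppose first that each client submits its pair of functions. Call a set $S$ of $h$ clients *admissible* if its submissions satisfy Assumptions 1, 2, 4 and 5 with $S$ in place of $\mathcal H$. The honest set is admissible. For such a set, let $y_S(x)$ minimize $g_S(x,\cdot)$, and put $\Phi^S(x)=f_S(x,y_S(x))$.

1. Choose any admissible $S$, and then an admissible $T$ that maximizes $|T\setminus S|$.
2. If $\mathcal E_3<1/\theta$, return a near-minimizer of $f_{S\cap T}(x,y_S(x))$. Otherwise, return a near-minimizer of $f_S(x,y_S(x))+f_T(x,y_S(x))$.

The second step gives a point that is good for both $S$ and $T$. By the first step, every admissible set has at most $b/2$ members outside $S\cup T$. Losing only $b/2$ members keeps it a constant factor away from breakdown, so the guarantee transfers with no further factor $1/\theta$.

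### 4.2 ERROR ANALYSIS

Appendix C analyzes this rule and then replaces the submitted functions by finitely many stochastic gradients.

**Theorem 2.** *Let $\delta<1/(2+B_f^2)$. There is a constant $C=C(C_f,L_f,L_g,\mu_g)$ with the following property. For all dimensions, all $\Delta,\sigma$ and all $\epsilon>0$, some algorithm guarantees*

$$\mathbb E\|\nabla\Phi_{\mathcal H}(\hat x)\|^2\le C\,\mathcal E+\epsilon$$

*under Assumptions 1–5 and every attack.*

**Corollary 1.** *Let $d_y\ge3$. If $\delta<1/(2+B_f^2)$, then $\mathcal E^\star\asymp\mathcal E$. If $\delta\ge1/(2+B_f^2)$ and $\zeta_f+\zeta_g>0$, then $\mathcal E^\star=\infty$.*

*Proof.* The first claim combines Theorems 1 and 2. For the second, decreasing $B_f$ shrinks the class. We may therefore apply Theorem 1 with arbitrarily small $\theta>0$, and (3) diverges as $\theta\downarrow0$. ∎

**Remark 2.** Li et al. (2026, Remark 1) describe both thresholds in (2) as determining the breakdown point. By Corollary 1, only the first does. The honest mean of $\nabla_yg_i$ vanishes at $y^\star(x)$, so $B_g$ drops out of the gradient condition there. Strong convexity of each $g_i$ then locates $y^\star(x)$ to within $O(r)$.

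**Remark 3.** For fixed $\delta$ and $\zeta_f=B_g=0$, there are four regimes:

| Range of $r$ | $r\le\theta$ | $\theta\le r\le1$ | $1\le r\le1/\theta$ | $r\ge1/\theta$ |
|---|---|---|---|---|
| Order of $\mathcal E^\star$ | $r^2/\theta^2$ | $r/\theta$ | $1/\theta$ | $r$ |

On the present class, the term $r^2/\theta$ in (2) is too large when $r\gg1$, and also when $r\gg\delta$ and $\theta\ll1$. The instances used for (2) have upper-level losses quadratic in $y$, so they admit no finite $C_f$.

## 5 A SINGLE-LOOP ALGORITHM FOR ARBITRARY LOWER-LEVEL GROWTH

In this section and Appendix D, we assume $\delta\le\bar\delta$ for a fixed $\bar\delta<1/2$. Hidden constants may also depend on $\bar\delta$.

### 5.1 DESCRIPTION OF ANCHORED BR-FEDBI

**Aggregation.** Given $n$ vectors, $AGG$ finds a medoid, that is, an input minimizing the sum of distances to all inputs. It returns the mean of the $h$ inputs nearest to that medoid. Closely related rules appear in Xie et al. (2018) and Yi et al. (2024). Set

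$$\Gamma=12(1+\kappa),\qquad\lambda=\Gamma pL_g,\qquad\eta=\frac1{L_g+\lambda},\qquad\rho=\frac{C_f}{\mu_g}.$$

**Local anchors.** When $B_g$ is large, the aggregation error can grow with $\|y-y^\star\|$ fast enough to cancel the lower-level contraction. To prevent this, each client tracks its own lower-level minimizer with a private variable $w_i$ and pulls $y$ towards it. Coupling local and global models is familiar from Li et al. (2019). Here the anchors ignore $y$, and $\lambda$ is chosen to offset the growth of the aggregation error. The sample directions are

$$\begin{aligned}
D_{x,i}&=\nabla_xF_i(x,y)+\nabla^2_{xy}G_i(x,y)z,& D_{y,i}&=\nabla_yG_i(x,y)+\lambda(y-w_i),\\
D_{z,i}&=\nabla_yF_i(x,y)+\nabla^2_{yy}G_i(x,y)z,& D_{w,i}&=\nabla_yG_i(x,w_i).
\end{aligned}$$

**Estimators.** We use the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018), with period $P$. Let $\alpha$ be the step size for $x$. In rounds divisible by $P$, the estimate $\hat D_{\diamond,i}$ of each direction is a mean over $m$ fresh samples. In other rounds, it is the previous estimate plus the mean, over $\lceil P/\alpha^2\rceil$ fresh samples, of the change in $D_{\diamond,i}$ from the previous state to the current one. The choice $P=1$ is plain minibatching.

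**Algorithm procedure.** Start with $\|z^0\|\le\rho$ and $w_i^0=y^0$. In rounds $k=0,\dots,K-1$, perform the simultaneous updates

$$\begin{aligned}
x&\leftarrow x-\alpha\,AGG(\hat D_x),& y&\leftarrow y-\eta\,AGG(\hat D_y),\\
z&\leftarrow\mathcal P_\rho\big(z-\eta\,AGG(\hat D_z)\big),& w_i&\leftarrow w_i-\eta\hat D_{w,i},
\end{aligned}$$

where $\mathcal P_\rho$ projects onto the ball of radius $\rho$. Output $\hat x$ uniformly from $x^0,\dots,x^{K-1}$. As in BR-FedBi, each client sends three vectors per round.

### 5.2 CONVERGENCE ANALYSIS

**Assumption 6 (Smooth samples).** For every sample, $\nabla F_i$ is $L_f$-Lipschitz and $\nabla G_i,\nabla^2_{xy}G_i,\nabla^2_{yy}G_i$ are $L_g$-Lipschitz.

This is Assumption 7 of Li et al. (2026). Let $z^\star(x)=-[\nabla^2_{yy}g_{\mathcal H}]^{-1}\nabla_yf_{\mathcal H}$, evaluated at $(x,y^\star(x))$, and let

$$\Delta_0=\Phi_{\mathcal H}(x^0)-\inf\Phi_{\mathcal H}+\|y^0-y^\star(x^0)\|^2+\|z^0-z^\star(x^0)\|^2.$$

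**Theorem 3.** *Suppose that Assumptions 1–4 hold with $\Gamma^2pB_f^2\le1/4$ and arbitrary $B_g$, and that $\Delta_0<\infty$. If $P>1$, suppose also that Assumption 6 holds. For a suitable step size $\alpha\asymp1$,*

$$\mathbb E\|\nabla\Phi_{\mathcal H}(\hat x)\|^2\lesssim\frac{\Delta_0}K+\frac{\delta\sigma^2}m+\delta(\zeta_f^2+\zeta_g^2)+\delta\min\{\delta,B_f^2+B_g^2\}.\tag{4}$$

The proof is in Appendix D.

**Sample complexity.** Fix $\Delta_0$ and $\sigma$. The first two terms of (4) are $O(\epsilon)$ when $K\asymp1+\Delta_0/\epsilon$ and $m\asymp1+\delta\sigma^2/\epsilon$. With $P=1$, each client uses $\mathcal O(\epsilon^{-1}+\delta\epsilon^{-2})$ samples. With $P=\lceil\sqrt m\rceil$, it uses $O(m+K\sqrt m)=\mathcal O(\epsilon^{-1.5})$ samples. Thus, already for $B_f=B_g=0$, one algorithm has both the error of Theorem 3 and the sample complexity of Theorem 4 in Li et al. (2026).

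**Asymptotic error.** The last two terms of (4) are $O(\mathcal E)$ whenever $\delta\zeta_g^2\le1$ and $\min\{\delta,B_f^2+B_g^2\}\le\zeta_f^2+\zeta_g^2$. For fixed heterogeneity parameters with $\zeta_f+\zeta_g>0$, this covers all sufficiently small $\delta$.

The last term cannot be replaced by $o(\delta^2)$. Indeed, take $B_g=1$, $\zeta_f=0$ and $\zeta_g=t\sqrt\delta$ with a small constant $t$. Then $\mathcal E\ge t\delta^2$, while $\delta\zeta_g^2=t^2\delta^2$.

## 6 CONCLUSION

Formula (3) is the minimax error of Byzantine-resilient federated bilevel optimization under $(\zeta,B)$-dissimilarity, and the breakdown point is $1/(2+B_f^2)$. An anchored single-loop method attains this error in the range described in Section 5.2. Whether a polynomial-time algorithm attains (3) in every regime remains open. We have not optimized the dependence on the regularity constants.

## A LOWER BOUND FOR THE MINIMAX ERROR (THEOREM 1)

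### A.1 PROOF OUTLINE

Split the clients into a set $I$ of size $n-2b$ and two sets $A_+,A_-$ of size $b$. Clients in $I$ hold $(f_0,g_0)$. For $s=\pm1$, clients in $A_s$ hold $(f_0+\tilde f_s/p,\ g_0+\tilde g_s/p)$.

In scenario $s$, the honest set is $I\cup A_s$, with averages $f_0+\tilde f_s$ and $g_0+\tilde g_s$ and hyper-objective $\Phi_s$. Attackers follow the protocol with their assigned functions, so the output has the same law in both scenarios.

We take $x\in\mathbb R$ and $y\in\mathbb R^3$. Any further coordinates enter only through the term $\|y\|^2$ below. For each $j\in\{1,2,3\}$ with $\mathcal E_j>0$, we construct functions such that

$$\Phi_+'(x)^2+\Phi_-'(x)^2\gtrsim\mathcal E_j\quad\text{for all }x.$$

Choosing the largest $\mathcal E_j$ and taking expectations proves the theorem.

A family equal to $\Lambda_0$ on $I$ and to $\Lambda_0+D/p$ on $A_s$ has mean $\Lambda_0+D$ and variance $\|D\|^2/\kappa$. Assumption 4 therefore reads

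$$\|D\|^2\le\kappa\zeta^2+\kappa B^2\|\Lambda_0+D\|^2.\tag{5}$$

Throughout, let $\beta=(L_g-\mu_g)/3$, $\mu=\mu_g+\beta$, $\varrho=\max\{1,r\}$, and

$$g_0(x,y)=\tfrac\mu2\|y\|^2-\beta xy_3.$$

This function meets the smoothness and strong convexity requirements with slack $\beta$. The number $c>0$ is a sufficiently small constant depending only on the regularity constants. Hidden factors in $O(c)$ do not depend on $c$.

Each individual hyper-objective below is either bounded, or a positive quadratic plus a term of at most linear growth. Hence Assumption 5 holds for some $\Delta$.

### A.2 THE FIRST TWO TERMS

**The term $\mathcal E_1$.** This instance adapts Allouah et al. (2023b). Let $a=pL_f$ and $R=\sqrt{\mathcal E_1}$, and take

$$\tilde g_s=0,\qquad f_0=\tfrac{\theta a}2x^2,\qquad\tilde f_s=\tfrac{(1-\theta)a}2x^2+sRx.$$

All upper-level curvatures lie in $(0,L_f]$, and $\Phi_s'=ax+sR$. Since $\kappa B_f^2=1-\theta$, condition (5) follows from

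$$(\tilde f_s')^2-(1-\theta)(\Phi_s')^2=\theta R^2-\theta(1-\theta)a^2x^2\le\kappa\zeta_f^2.$$

Finally, $(\Phi_+')^2+(\Phi_-')^2\ge2R^2$.

**The term $\mathcal E_2$.** Take

$$\tilde g_s=-sry_1,\qquad\tilde f_s=0,\qquad f_0=c\varrho\cos\Big(\frac x{\sqrt\varrho}+\frac{\mu y_1}{2\varrho}\Big).$$

Condition (5) holds because $r^2=\kappa\zeta_g^2$. Both $\nabla_yf_0$ and $\nabla^2f_0$ are $O(c)$, so Assumption 1 holds. We have $y_1^\star=sr/\mu$. With $t=x/\sqrt\varrho$ and $a=r/(2\varrho)\le1/2$,

$$(\Phi_+')^2+(\Phi_-')^2=2c^2\varrho\,(\sin^2t\cos^2a+\cos^2t\sin^2a)\ge2c^2\varrho\sin^2a\gtrsim c^2r^2/\varrho=c^2\mathcal E_2.$$

### A.3 THE AMPLIFIED TERM

The lower level will tilt the hyper-objective of the shared clients by a slope $\pm\tau$. The clients in $A_s$ then enlarge this slope to $\pm\tau/\theta$. Set

$$R=c\sqrt{\mathcal E_3},\qquad\tau=\theta R,\qquad\ell=cr/\tau.$$

The three entries of the minimum in $\mathcal E_3$ give

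$$\tau\le c\omega,\qquad\tau^2\le\tau R\le c^2\min\{\delta r,1\},\qquad\tau/\ell\le R/\ell\le c\delta.\tag{6}$$

Let $\operatorname{cl}(t)=\min\{1,\max\{0,t\}\}$. Define $\psi$ and $\tilde f_s$, both vanishing at $0$, by

$$\psi'(x)=\tau\operatorname{cl}(2-|x|/\ell),\qquad\tilde f_s'(x)=s(1-\theta)R\operatorname{cl}(1+sx/\ell).$$

Then $|\psi|\le2cr$, the function $\psi'$ is $c\delta$-Lipschitz, and $\tilde f_s'/p$ is $c$-Lipschitz. With $\gamma=C_f/2$, put

$$f_0(x,y)=\frac\tau{2\ell}x^2+\gamma y_2+\varphi(x,y_1).$$

**Lemma 1.** *One can choose $\tilde g_s$ and $\varphi$ so that Assumptions 1 and 2 and the lower-level part of Assumption 4 hold, and moreover*

$$\varphi(x,y_1^\star(x))=s\psi(x),\qquad R\,|\partial_x\varphi|=O(c^2).$$

*Proof.* Fix a smooth, compactly supported function $\chi$ with $\chi(t)=t$ on $[-1,1]$.

*Case $r\le\delta$.* Take $\varphi=\gamma y_1$ and $\tilde g_s=-s(\mu/\gamma)\psi(x)\chi(y_1)$. By (6), the quantities $|\psi|$, $|\psi'|$ and the Lipschitz constant of $\psi'$ are at most $2c\delta\le2cp$. Thus the gradient of $\tilde g_s/p$ and its two relevant Hessian blocks are $O(c)$-Lipschitz. Assumptions 1 and 2 follow for small $c$.

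The point $y_1=s\psi(x)/\gamma$ lies in $[-1,1]$ and solves the lower-level optimality condition, so it equals $y_1^\star(x)$. Both $\nabla_y\tilde g_s$ and $\nabla^2_{yy}\tilde g_s$ are $O(cr)$, which gives (5) for these derivatives. The block $\nabla^2_{xy}\tilde g_s$ is $O(c\omega)$, while the honest mean of the mixed Hessian has norm at least $\beta$. This gives (5) for the mixed Hessian.

*Case $r>\delta$.* Take $\tilde g_s=-sry_1$, which was checked in Section A.2, and

$$\varphi(x,y_1)=\frac\varrho r\,\psi(x)\,\chi(\mu y_1/\varrho).$$

At $y_1^\star=sr/\mu$, this equals $s\psi(x)$. By (6), almost everywhere,

$$|\partial_{y_1}\varphi|+|\partial^2_{y_1}\varphi|\lesssim\frac{|\psi|}r\le2c,\qquad|\partial_x\partial_{y_1}\varphi|\lesssim\frac\tau r\le c,\qquad|\partial_x^2\varphi|\lesssim\frac{c\delta\varrho}r\le c.$$

So Assumption 1 holds. Also $R|\partial_x\varphi|\lesssim R\tau\varrho/r\le c^2$. ∎

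It remains to check the two upper-level dissimilarity conditions. Write $t=sx/\ell$. For $t\le-1$ we have $\tilde f_s'=0$, and both conditions are trivial. Assume $t>-1$.

**Hypergradients.** Since $y_2^\star=0$, Lemma 1 gives

$$s\Phi_s'=\tau\big(t+\operatorname{cl}(2-|t|)\big)+(1-\theta)R\operatorname{cl}(1+t)\ge R\operatorname{cl}(1+t).\tag{7}$$

Hence $|\tilde f_s'|\le(1-\theta)|\Phi_s'|$, which implies (5) for $\nabla\Phi_i$.

**Joint gradients.** We have $\tilde f_s'\,\partial_xf_0\ge-R(\tau+|\partial_x\varphi|)\ge-O(c^2)$. For small $c$, it follows that

$$\|\nabla(f_0+\tilde f_s)\|^2\ge(\partial_xf_0+\tilde f_s')^2+\gamma^2\ge(\tilde f_s')^2+\gamma^2/2.$$

Also $\theta(\tilde f_s')^2\le(1-\theta)\tau R\le(1-\theta)\gamma^2/2$. Together these give $(\tilde f_s')^2\le(1-\theta)\|\nabla(f_0+\tilde f_s)\|^2$, which implies (5) for $\nabla f_i$.

For any $x$, choose $s$ with $sx\ge0$. Then (7) gives $\Phi_s'(x)^2\ge R^2=c^2\mathcal E_3$. This completes the proof of Theorem 1. ∎

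## B GENERAL LEMMAS

The next three facts are standard. For the first, compare Ghadimi and Wang (2018).

**Lemma 2 (Regularity).** *Let $g$ satisfy Assumptions 1 and 2, with minimizer $y(x)$. Then $\nabla y$ is bounded by $O(1)$ and is $O(1)$-Lipschitz. For any $f_i,g_i$ satisfying Assumption 1, the maps $f_i(x,y(x))$ and $\nabla_yg_i(x,y(x))$ have $O(1)$-Lipschitz Jacobians. The map $z^\star$ is $O(1)$-Lipschitz and bounded by $\rho$.*

*Proof.* Implicit differentiation gives $\nabla y=-[\nabla^2_{yy}g]^{-1}\nabla^2_{yx}g$, of norm at most $L_g/\mu_g$. Both factors are bounded and Lipschitz along $(x,y(x))$, so their product is too. The same argument applies to $z^\star$. The other claims follow from the chain rule, since $\nabla_yf_i$ and $\nabla^2_{yy}g_i$ are bounded. ∎

**Lemma 3 (Landau's inequality).** *If $\|q\|\le a$ on $\mathbb R^{d_x}$ and $\nabla q$ is $l$-Lipschitz, then $\|\nabla q\|\le2\sqrt{al}$.*

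*Proof.* For a unit vector $u$ and $t>0$, Taylor's formula gives $t\|\nabla q(x)u\|\le2a+lt^2/2$. Optimize over $t$. ∎

**Lemma 4 (Subset means).** *For $\emptyset\ne I\subseteq S$ and elements $\Lambda_i$ of a normed space,*

$$\|\Lambda_I-\Lambda_S\|^2\le\frac{|S\setminus I|}{|I|}\cdot\frac1{|S|}\sum_{i\in S}\|\Lambda_i-\Lambda_S\|^2.$$

*Proof.* Assume $I\ne S$. The sums of $\Lambda_i-\Lambda_S$ over $I$ and over $S\setminus I$ have the same norm $a=|I|\,\|\Lambda_I-\Lambda_S\|$. Cauchy–Schwarz gives $\sum_{i\in S}\|\Lambda_i-\Lambda_S\|^2\ge a^2/|I|+a^2/|S\setminus I|$. Rearranging proves the claim. ∎

If $|S|=h$ and $|S\setminus I|\le b$, the leading ratio is at most $\kappa$. This applies whenever $I$ is the intersection of two sets of size $h$.

## C ANALYSIS OF THE FARTHEST-PAIR RULE (THEOREM 2)

### C.1 PROOF OUTLINE

The proof has four parts:

1. Stability of the lower level (Lemma 5).
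2. A point that is good for two admissible sets (Lemma 6).
3. Transfer to all admissible sets (Lemma 7).
4. Passage to stochastic oracles (Section C.5).

**Notation.** Let $Z=\kappa\zeta_f^2$ and $e^2=\min\{r^2,r\}+\min\{\omega^2,\delta r,1\}$. Then $e^2\le\mathcal E$ and $e^2\le2\omega^2$.

### C.2 LOWER-LEVEL STABILITY

**Lemma 5.** *Let $S,T$ be admissible, and let $f$ satisfy Assumption 1. The function $\phi(x)=f(x,y_S(x))-f(x,y_T(x))$ satisfies $|\phi|\lesssim r$ and $\|\nabla\phi\|\lesssim e$.*

*Proof.* Put $I=S\cap T$ and $q_W(x)=\nabla_yg_I(x,y_W(x))$ for $W\in\{S,T\}$. Since $\nabla_yg_W(x,y_W(x))=0$, Lemma 4 gives $\|q_W\|\le r$. Strong convexity of $g_I$ yields

$$\mu_g\|y_S-y_T\|\le\|q_S-q_T\|\le2r.$$

Hence $|\phi|\lesssim r$. Lemmas 2 and 3 give $\|\nabla\phi\|^2\lesssim r$, which settles the case $r\ge1$.

Let $r<1$. With the Hessians evaluated at $(x,y_W(x))$,

$$\nabla q_W=\nabla^2_{yx}g_I+\nabla^2_{yy}g_I\,\nabla y_W.\tag{8}$$

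The same expression with $g_W$ in place of $g_I$ vanishes. Since Hessian norms are at most $L_g$, Lemma 4 gives $\|\nabla q_W\|\lesssim\omega$.

We also have

$$q_W(x)=-\frac1{|I|}\sum_{i\in W\setminus I}\nabla_yg_i(x,y_W(x)).$$

Apply Lemma 2 to this formula and to the definition of $q_W$. The Lipschitz constant of $\nabla q_W$ is then $O(\min\{\kappa,1\})=O(\delta)$, and Lemma 3 gives $\|\nabla q_W\|^2\lesssim\delta r$. Thus $\|\nabla q_W\|\lesssim e$.

Subtracting the two instances of (8) and using Lipschitz continuity of the Hessians, we obtain

$$\mu_g\|\nabla y_S-\nabla y_T\|\le\|\nabla q_S\|+\|\nabla q_T\|+O(r)\lesssim e.$$

Finally, the chain rule gives $\|\nabla\phi\|\lesssim\|y_S-y_T\|+\|\nabla y_S-\nabla y_T\|\lesssim e$. ∎

### C.3 TWO ADMISSIBLE SETS

**Lemma 6.** *Let $S,T$ be admissible. The objective in step 2 of the rule is bounded below. If $\hat x$ minimizes it to within $\xi\in(0,1]$, then*

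$$\|\nabla\Phi^W(\hat x)\|^2\lesssim\mathcal E+\xi/\theta^2\qquad\text{for }W\in\{S,T\}.$$

*Proof.* Boundedness follows from Assumption 5 and Lemma 5. The objective is $O(1)$-smooth, so its gradient at $\hat x$ has squared norm $O(\xi)$. Put $I=S\cap T$.

**Case $\mathcal E_3<1/\theta$.** Fix $W$ and let $\Psi(x)=f_I(x,y_W(x))$, $u=\nabla\Psi$ and $v=\nabla\Phi^W$. By Lemma 5,

$$\|u(\hat x)\|^2\lesssim e^2+\xi,\qquad\Psi(\hat x)-\inf\Psi\lesssim r+\xi.\tag{9}$$

At every point, Lemma 4 gives $\|v-u\|^2\le Z+(1-\theta)\|v\|^2$. Equivalently,

$$\theta\|v\|^2+\|u\|^2\le Z+2\langle u,v\rangle.\tag{10}$$

By Young's inequality and (9),

$$\|v(\hat x)\|^2\le\frac{2Z}\theta+\frac{4\|u(\hat x)\|^2}{\theta^2}\lesssim\frac Z\theta+\frac{\omega^2+\xi}{\theta^2}.\tag{11}$$

We next derive a second bound from the function values. The difference

$$v-u=\frac1h\sum_{i\in W\setminus I}\big(\nabla[f_i(x,y_W(x))]-u\big)$$

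is $l$-Lipschitz for some $l\asymp\delta$, by Lemma 2. Let $R=\|v(\hat x)-u(\hat x)\|$, and suppose $R^2>16Z/\theta$.

On the ball of radius $R/(2l)$ about $\hat x$ we have $\|v-u\|\ge R/2$. It follows that $\|v\|^2\ge R^2/4-Z\ge3R^2/16$, and hence $\theta\|v\|^2\ge3Z$. On this ball, (10) gives

$$\Big\langle u,\frac v{\|v\|}\Big\rangle\ge\frac{\theta\|v\|}3\ge\frac{\theta R}7.$$

The field $-v/\|v\|$ is Lipschitz on the ball. Follow its flow from $\hat x$ for time $R/(2l)$. The path stays in the ball and lowers $\Psi$ by at least $\theta R^2/(14l)$. By (9), $R^2\lesssim\delta(r+\xi)/\theta$.

Whether or not $R^2>16Z/\theta$, we conclude that

$$\|v(\hat x)\|^2\le2\|u(\hat x)\|^2+2R^2\lesssim e^2+\frac{Z+\delta r+\xi}\theta.\tag{12}$$

In this case $\mathcal E_3=\min\{\omega^2/\theta^2,\delta r/\theta\}$, so the better of (11) and (12) proves the claim.

**Case $\mathcal E_3=1/\theta$.** For $A\in\{S,T,I\}$, let $a_A=\nabla f_A(\hat x,y_S(\hat x))$ be the joint gradient in $(x,y)$. The $y$-block of $a_S+a_T$ has norm at most $2C_f$. The $x$-block is $O(1)$, by the chain rule and the bound on the gradient of the objective. Hence $\|a_S+a_T\|\lesssim1$.

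Lemma 4, applied to the joint gradients, gives (10) with $(u,v)=(a_I,a_W)$. Adding the two inequalities yields

$$\theta\big(\|a_S\|^2+\|a_T\|^2\big)\le2Z+2\langle a_I,a_S+a_T\rangle-2\|a_I\|^2\le2Z+\tfrac12\|a_S+a_T\|^2.$$

By Lemmas 2 and 5,

$$\|\nabla\Phi^W(\hat x)\|^2\lesssim\|a_W\|^2+e^2\lesssim\frac{Z+1}\theta+e^2\lesssim\mathcal E.\qquad∎$$

### C.4 FROM TWO SETS TO ALL SETS

**Lemma 7.** *Let $S,T$ be chosen as in step 1. For every admissible $U$ and every $x$,*

$$\|\nabla\Phi^U(x)\|\lesssim\|\nabla\Phi^S(x)\|+\|\nabla\Phi^T(x)\|+\sqrt Z+e.$$

*Proof.* For admissible $W$, write $v_i^W=\nabla[f_i(x,y_W(x))]$, $v^W=\nabla\Phi^W(x)$ and $\sigma_W^2=\zeta_f^2+B_f^2\|v^W\|^2$. Since $\theta>0$, we have $\sqrt\kappa\,\sigma_W\le\sqrt Z+\|v^W\|$.

Let $k=|T\setminus S|$ and $V=U\cap(S\cup T)$. Maximality gives $|U\setminus S|\le k$, and exactly $b-k$ clients lie outside $S\cup T$. Hence

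$$|U\setminus V|\le\min\{k,b-k\}\le b/2.$$

Thus $|U\setminus V|/|V|\le\kappa/2$, and Lemma 4 gives

$$(1-2^{-1/2})\|v^U\|\le\|v^U_V\|+\sqrt Z.\tag{13}$$

Partition $V$ into $V_1=U\cap S$ and $V_2=V\setminus S\subseteq T$. By Lemma 5,

$$\|v_V^U\|\le\|v^S_{V_1}\|+\|v^T\|+\frac1{|V|}\sum_{i\in V_2}\|v_i^T-v^T\|+O(e).$$

Lemma 4 bounds the first term by $\|v^S\|+\sqrt\kappa\,\sigma_S$. Since $|V_2|\le b$, Cauchy–Schwarz bounds the third by

$$\frac{\sqrt{bh}}{h-b/2}\,\sigma_T\le\sqrt\kappa\,\sigma_T,$$

where we used $(h-b/2)^2\ge h(h-b)$. Substituting into (13) finishes the proof. ∎

### C.5 PROOF OF THEOREM 2

Take $\xi$ small in Lemma 6 and apply Lemma 7. This gives a constant $C$ such that, for any submissions and any $\epsilon>0$, some point $\bar x$ satisfies

$$\|\nabla\Phi^U(\bar x)\|^2\le C\mathcal E+\epsilon\quad\text{for every admissible }U.\tag{14}$$

We now pass to oracles. Normalize $f_i(0,0)=g_i(0,0)=0$. For each integer $N\ge1$, fix a finite $1/N$-net of the ball of radius $N$ in $\mathbb R^{d_x+d_y}$. A *report* from client $i$ lists claimed values of $(\nabla f_i,\nabla_yg_i)$ on this net.

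A problem consists of an honest set and its functions. Say that it *fits* the reports if it satisfies Assumptions 1, 2, 4 and 5, and all values reported by its honest clients are accurate to within $1/N$.

*Claim.* There is an $N$ such that, for any reports, some $x$ with $\|x\|\le N$ has squared hypergradient norm at most $C\mathcal E+2\epsilon$ in every fitting problem.

Suppose not, and choose violating reports for each $N$. Along a subsequence, the honest sets of the fitting problems form a fixed nonempty family $\mathcal S$. By Arzelà–Ascoli, we may also assume that for each $S\in\mathcal S$ a sequence of fitting problems converges. Here convergence means locally uniform convergence of the functions and of the derivatives named in Assumption 1. It implies pointwise convergence of $y^\star$, $\Phi_i$ and $\nabla\Phi_i$. Each limit therefore satisfies Assumptions 1, 2, 4 and 5.

Consider two problems that fit the same reports and share an honest client $i$. Their maps $(\nabla f_i,\nabla_yg_i)$ differ by $O(1/N)$ on the ball of radius $N$. The limits thus agree on $f_i$ and $\nabla_yg_i$. Choose one version of each $g_i$. This changes neither the lower-level solutions nor Assumption 4, so every $S\in\mathcal S$ is admissible for a single list of submissions. Let $\bar x$ satisfy (14) for this list.

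For each $N\ge\|\bar x\|$ in the subsequence, some fitting problem has squared hypergradient norm above $C\mathcal E+2\epsilon$ at $\bar x$. A further subsequence of these problems has a fixed honest set and converges, necessarily to the same $f_i$ and $\nabla_yg_i$. This contradicts (14) and proves the claim.

Fix this $N$. Honest clients form their reports by averaging samples, and the server returns a point given by the claim. True values on the net are $O(\Delta+N)$, so reports can be rounded to a fixed finite set and no measurability issue arises.

By Chebyshev's inequality, finitely many samples make the probability that the true problem fails to fit as small as desired. On that event, the squared hypergradient norm is still $O((1+\Delta+N)^2)$. With enough samples, the expected error is at most $C\mathcal E+3\epsilon$. Rescaling $\epsilon$ proves the theorem. ∎

## D CONVERGENCE ANALYSIS FOR ANCHORED BR-FEDBI (THEOREM 3)

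### D.1 PROOF OUTLINE

We bound the aggregation error (Lemma 8), the tracking errors and update bias (Lemma 9), and the sampling error (Lemma 10). A descent inequality then combines them.

**Notation.** For a family $(u_i)_{i\in\mathcal H}$, let $\operatorname{rms}(u_i)=(h^{-1}\sum_i\|u_i\|^2)^{1/2}$, and define

$$\mathsf N(u_i)=\frac1h\max_{A\subseteq\mathcal H,\,|A|=b}\sum_{i\in A}\|u_i\|\ \le\ \min\big\{\sqrt p\operatorname{rms}(u_i),\ p\max_i\|u_i\|\big\}.\tag{15}$$

For a random sequence, let $[u]=(K^{-1}\sum_{k<K}\mathbb E\|u^k\|^2)^{1/2}$. Both $\mathsf N$ and $[\cdot]$ satisfy the triangle inequality. Hidden constants do not depend on $\alpha\in(0,1]$ until it is fixed in Section D.5.

### D.2 AGGREGATION ERROR

**Lemma 8.** *For all inputs and every reference vector $a$,*

$$\|AGG(u)-u_{\mathcal H}\|\le\Gamma\,\mathsf N(u_i-a).$$

*Proof.* Translate so that $a=0$. Let $\bar m=h^{-1}\sum_{i\in\mathcal H}\|u_i\|$, so that $p\bar m\le\mathsf N(u_i)$. Choose an honest $j$ with $\|u_j\|\le\bar m$, and let $o$ be the medoid. Then

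$$0\ge\sum_{i=1}^n\big(\|u_i-o\|-\|u_i-u_j\|\big)\ge(h-b)\|o-u_j\|-2\sum_{i\in\mathcal H}\|u_i-u_j\|.$$

The last sum is at most $2h\bar m$, so $\|o\|\le5(1+\kappa)\bar m$.

Let $A$ be the set of discarded honest inputs. There are exactly $|A|\le b$ retained Byzantine inputs, and none is farther from $o$ than a discarded input. Therefore

$$\|AGG(u)-u_{\mathcal H}\|\le\frac2h\sum_{i\in A}\|u_i-o\|\le2\mathsf N(u_i)+2p\|o\|\le\Gamma\,\mathsf N(u_i).\qquad∎$$

In particular, induction on the round shows that all iterates have finite second moments.

### D.3 TRACKING ERRORS AND UPDATE BIAS

We suppress the round index and mark the next round by $+$. Put $d=AGG(\hat D_x)$, $v=\nabla\Phi_{\mathcal H}(x)$ and

$$E_w=\sqrt p\operatorname{rms}(w_i-y^\star),\qquad E_y=\|y-y^\star\|,\qquad E_z=\|z-z^\star\|.$$

Let $\xi_i$ collect the differences between the four estimates of client $i$ and their population values. Set $\nu=\|\xi_{\mathcal H}\|+\sqrt p\operatorname{rms}(\xi_i)$.

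Denote by $a_i,c_i,s_i,M_i,H_i$ the values of $\nabla_xf_i,\nabla_yf_i,\nabla_yg_i,\nabla^2_{xy}g_i,\nabla^2_{yy}g_i$ at $(x,y^\star)$. Define

$$Q=\mathsf N(c_i-c_{\mathcal H})+\mathsf N(M_i-M_{\mathcal H})+\mathsf N(H_i-H_{\mathcal H}),$$

and let $t=\sqrt p\,(\zeta_f+\zeta_g+B_f+B_g)$ and $q=\min\{p,t\}$.

**Lemma 9.** *In every round,*

$$\begin{aligned}
E_w^+&\le(1-\eta\mu_g)E_w+O(\sqrt p\,\zeta_g+\nu+\alpha\|d\|),\\
E_y^+&\le(1-\eta\mu_g)E_y+O(\sqrt p\,\zeta_g+E_w+\nu+\alpha\|d\|),\\
E_z^+&\le(1-\eta\mu_g)E_z+O(Q+E_y+\nu+\alpha\|d\|),\\
\|d-v\|&\le\tfrac12\|v\|+O(\sqrt p\,\zeta_f+Q+E_y+E_z+\nu),\\
Q&\lesssim\alpha\|v\|+q/\alpha.
\end{aligned}$$

*Proof.* By Lemma 2, $y^\star$ and $z^\star$ move by $O(\alpha\|d\|)$ in one round. Since $s_{\mathcal H}=0$, Assumption 4 gives $\operatorname{rms}(s_i)\le\zeta_g$.

**Inequality for $w$.** The map $w\mapsto w-\eta\nabla_yg_i(x,w)$ contracts by the factor $1-\eta\mu_g$ and sends $y^\star$ to $y^\star-\eta s_i$. Taking the root mean square over clients gives the first line.

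**Inequality for $y$.** Write

$$\hat D_{y,i}-\lambda(y-y^\star)=\big(\nabla_yg_i(x,y)-s_i\big)+s_i-\lambda(w_i-y^\star)+\xi_{y,i}.$$

The first term on the right has norm at most $L_gE_y$. By Lemma 8 and (15), the aggregation error is at most

$$\Gamma pL_gE_y+O(\sqrt p\,\zeta_g+E_w+\nu)=\lambda E_y+O(\sqrt p\,\zeta_g+E_w+\nu).$$

Because $\lambda\lesssim\sqrt p$, the honest mean is $\nabla_yg_{\mathcal H}(x,y)+\lambda(y-y^\star)+O(E_w+\nu)$. A gradient step on $g_{\mathcal H}(x,\cdot)+\frac\lambda2\|\cdot-y^\star\|^2$ contracts towards $y^\star$ by the factor $1-\eta(\mu_g+\lambda)$. The extra contraction absorbs the term $\eta\lambda E_y$, which gives the second line.

**Inequality for $z$.** Since $\|z\|\le\rho$, we have $\hat D_{z,i}=H_iz+c_i+O(E_y)+\xi_{z,i}$. Apply Lemma 8 with reference vector $H_{\mathcal H}z+c_{\mathcal H}=H_{\mathcal H}(z-z^\star)$. This gives

$$AGG(\hat D_z)=H_{\mathcal H}(z-z^\star)+O(Q+E_y+\nu).$$

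The third line follows because $\mathcal P_\rho$ is nonexpansive and fixes $z^\star$.

**Update bias.** Similarly, $\hat D_{x,i}=a_i+M_iz+O(E_y)+\xi_{x,i}$. Use the reference vector $a_{\mathcal H}+M_{\mathcal H}z=v+M_{\mathcal H}(z-z^\star)$ and the identity

$$a_i-a_{\mathcal H}=(\nabla\Phi_i-v)-(\nabla y^\star)^\top(c_i-c_{\mathcal H}).$$

Lemma 8 gives $\|d-v\|\le\Gamma\,\mathsf N(\nabla\Phi_i-v)+O(Q+E_y+E_z+\nu)$. The first term is at most $\Gamma\sqrt p\,(\zeta_f+B_f\|v\|)$, and $\Gamma\sqrt pB_f\le1/2$. This proves the fourth line.

**Bound on $Q$.** The quantities $c_i,M_i,H_i$ are $O(1)$, and $\|\nabla f_{\mathcal H}(x,y^\star)\|\lesssim1+\|v\|$. Hence (15) and Assumption 4 give $Q\lesssim\min\{p,t(1+\|v\|)\}$. This minimum is at most $\alpha\|v\|$ if $\|v\|\ge1/\alpha$, and at most $2q/\alpha$ otherwise. ∎

### D.4 SAMPLING ERROR

Let $E=[E_w]+[E_y]+[E_z]$.

**Lemma 10.** *We have $[\nu]\lesssim\sqrt{\delta\sigma^2/m}+\alpha([d]+E)$.*

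*Proof.* Within a period, $\xi_i^k$ is a sum of martingale differences that are conditionally independent across clients. Since $b\ge1$,

$$\mathbb E\|\xi^k_{\mathcal H}\|^2=h^{-1}\,\mathbb E\operatorname{rms}(\xi_i^k)^2\le p\,\mathbb E\operatorname{rms}(\xi_i^k)^2.$$

Let $u_i=(x,y,z,w_i)$, and let $k_0$ be the first round of the period containing $k$. Under Assumption 6, the sample directions are $O(1)$-Lipschitz in $u_i$ on the set $\|z\|\le\rho$. Thus

$$\mathbb E\|\xi_i^k\|^2\lesssim\frac{\sigma^2}m+\frac{\alpha^2}P\sum_{j=k_0+1}^k\mathbb E\|u_i^j-u_i^{j-1}\|^2.$$

For $P=1$ the sum is empty, and Assumption 6 is not needed. The triangle inequality gives

$$\sqrt p\operatorname{rms}(u_i^j-u_i^{j-1})\lesssim\|d^{j-1}\|+\sum_{\diamond\in\{w,y,z\}}\big(E_\diamond^j+E_\diamond^{j-1}\big).$$

Average over clients and over $k<K$. Each index $j$ occurs at most $P$ times, which proves the lemma. ∎

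### D.5 PROOF OF THEOREM 3

Suppose that nonnegative sequences satisfy $X^{k+1}\le(1-a)X^k+U^k$ with $a=\eta\mu_g$. Convexity gives $(X^{k+1})^2\le(1-a)(X^k)^2+(U^k)^2/a$. Summing over $k$ yields $[X]\lesssim X^0/\sqrt K+[U]$.

Put

$$Y^2=[v]^2+\tfrac12[d]^2,\qquad\mathcal F=\sqrt{\Delta_0/K}+\sqrt{\delta\sigma^2/m}+\sqrt p\,(\zeta_f+\zeta_g)+q.$$

Apply the preceding bound in turn to the first three lines of Lemma 9. This gives $E\lesssim\mathcal F+[Q]+[\nu]+\alpha Y$. Combining this with the last line of Lemma 9 and with Lemma 10, we get

$$E+[Q]+[\nu]\lesssim\mathcal F/\alpha+\alpha Y+\alpha E.$$

For small $\alpha$, the last term can be absorbed on the left. The fourth line of Lemma 9 then gives, after decreasing $\alpha$ if necessary,

$$[d-v]\le\tfrac12Y+O(\alpha Y+\mathcal F/\alpha)\le\tfrac34Y+O(\mathcal F/\alpha).\tag{16}$$

Let $L_\Phi=O(1)$ be a Lipschitz constant of $\nabla\Phi_{\mathcal H}$. Fix $\alpha\asymp1$ so that (16) holds and $\alpha L_\Phi\le1/2$. Smoothness gives

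$$\Phi_{\mathcal H}(x^+)\le\Phi_{\mathcal H}(x)-\frac\alpha2\Big(\|v\|^2+\tfrac12\|d\|^2-\|d-v\|^2\Big).$$

Summing over rounds and taking expectations yields $Y\le\sqrt{2\Delta_0/(\alpha K)}+[d-v]$. By (16), $Y\lesssim\mathcal F$.

Finally, $\mathbb E\|\nabla\Phi_{\mathcal H}(\hat x)\|^2=[v]^2\le Y^2$, and

$$q^2\lesssim\delta(\zeta_f^2+\zeta_g^2)+\delta\min\{\delta,B_f^2+B_g^2\}.$$

This proves (4). ∎
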